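\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cp}{\mathcal{C}_p}
\newcommand{\En}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\df}{def}

\title{Near-Isometric Tree Covers for Graph Resistances\\ via $p$-Conductances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the geometry that the $p$-conductance program induces on the nodes of a weighted graph. At $p=1$ it is described by one Gomory--Hu tree, while at $p=\infty$ it can be any finite metric. We prove that it remains close to a tree for every fixed $1<p<\infty$. For each $\eps>0$, the effective $p$-resistance metric of a connected graph is dominated by a random tree, with auxiliary nodes, which preserves each distance within a factor $1+\eps$ with probability at least $c(p,\eps)>0$. This probability depends on neither the number of nodes $n$ nor the weights. Hence $O_{p,\eps}(\log n)$ trees approximate all $p$-resistances. To our knowledge this is new even for ordinary effective resistance. The auxiliary nodes come from probability measures whose halves always have large $p$-conductance between them. The same construction approximates all pairwise $p$-resistances within $1\pm\eps$ using an expected $O_{p,\eps}(n\log n\log(nU))$ exact solves of the program, where $U$ is the ratio of the extreme weights. The dependence on $p$ and $\eps$ is poor, and we do not optimize it.

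\smallskip
{\footnotesize\noindent\textbf{Keywords:} effective resistance, $p$-Laplacian, tree covers, distance labeling, semi-supervised learning

\noindent\textbf{MSC2020:} 05C12, 31C20, 68R12, 90C35}
\end{abstract}

\section{Introduction}

Graph-based semi-supervised learning extends a few known labels to a whole dataset by favoring predictions that change little across heavy edges. Laplace learning \cite{zgl} and Poisson learning \cite{poisson} do this with a quadratic energy. Robertson, Holtz, Wan, Mishne and Cloninger \cite{source} represent two labeled classes on a graph $G=(V,E,w)$ by probability measures $\mu,\nu$, and predict from a minimizer of the \emph{$p$-conductance} program
\begin{equation}\label{eq:cp}
\cp(\mu,\nu)=\min_{\phi^T(\mu-\nu)=1}\Big(\sum_{\{i,j\}\in E}w_{ij}|\phi_i-\phi_j|^p\Big)^{1/p}.
\end{equation}
They show that this family joins minimum cuts ($p=1$), effective resistance ($p=2$) and Wasserstein distance ($p=\infty$). With one label in each class, its value is a negative power of the effective $p$-resistance. That quantity has been used for online label prediction \cite{hl} and for clustering \cite{sh}, and has been studied as a metric \cite{herbster,kk}.

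The two ends of the family have very different geometry. All minimum cut values between pairs of nodes are encoded by a single tree \cite{gh}. Shortest-path distances, in contrast, realize every finite metric. Less is known in between. On certain large random geometric graphs, and for a range of exponents, the resistance between two nodes is dominated by local terms at those nodes \cite{lrh,al}, so that it resembles the distance in a star. For $p=2$, Alev, Anari, Lau and Oveis Gharan \cite{aalo} partition an arbitrary graph into pieces of small resistance diameter while retaining most of its edge weight. In metric geometry, near-isometric covers by few trees are known for Euclidean, doubling and planar metrics \cite{arya,bfn,planar}. Resistance metrics need not be doubling, and the underlying graph need not be planar.

There is a corresponding gap in computation. One instance of \eqref{eq:cp} can be solved to high accuracy in almost-linear time for polynomially bounded data \cite{chen}, and scalable implementations are available \cite{livne}. Distance-based methods, however, need the values for all pairs. For $p=1$, $n-1$ solves suffice \cite{gh}. For $p=2$, linearity and random projection reduce the task to $O(\eps^{-2}\log n)$ solves \cite{ss}. For other $p$, Saito and Herbster \cite{sh} approximate all pairs within a factor that depends on the graph, and Kalman and Krauthgamer \cite{kk} study sparsification.

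We show that the tree structure at $p=1$ survives, approximately, at every finite $p$ and on every graph.

\subsection{Contributions}

Let $1<p<\infty$ and $1/p+1/q=1$. We normalize the $p$-resistance as
\begin{equation}\label{eq:R}
R(s,t)=\cp(\delta_s,\delta_t)^{-q},\qquad R(s,s)=0.
\end{equation}
This is a metric \cite{herbster,kk}, and for $p=2$ it is the usual effective resistance. We construct a random tree $T$ containing $V$ such that, for all nodes $s,t$,
\[
d_T(s,t)\ge R(s,t)\ \text{ always},\qquad
\mathbb P\big(d_T(s,t)\le(1+\eps)R(s,t)\big)\ge c(p,\eps).
\]
Although this statement concerns pairs of nodes, its proof uses conductances between measures. If the two halves of a measure always have large conductance between them, then the measure can be added to the graph as a new node while barely changing any resistance. Such nodes supply the missing branch points of the tree. Our contributions are the following.

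\begin{itemize}
\item In Section~\ref{sec:trees}, we state the random tree theorem (Theorem~\ref{thm:main}) and deduce a cover by $O_{p,\eps}(\log n)$ trees. This gives data structures of near-linear size for approximate resistance and nearest-label queries (Corollary~\ref{cor:data}). We also show that $c(p,\eps)$ must decay exponentially in $p$ for fixed $\eps<1$.
\item In Sections~\ref{sec:overlap} to \ref{sec:stars}, we develop the tools for the proof: an approximate series law, a packing bound for nonlinear currents, and the construction of new nodes from measures. All constants are independent of the graph.
\item In Section~\ref{sec:alg}, we approximate all pairwise resistances within $1\pm\eps$ using an expected $O_{p,\eps}(\log n\log(nU))$ exact solves per node, where $U=\max w_{ij}/\min w_{ij}$ (Theorem~\ref{thm:alg}).
\end{itemize}

Several standard ideas enter the proofs. These are Moser's logarithmic test function \cite{moser}, the disjointness of isolating cuts \cite{lp,akt}, the energy increment of weak regularity \cite{fk}, region growing \cite{awerbuch}, and the assembly of trees from well-separated scales \cite{bfn,planar}.

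\section{Theoretical analysis of $p$-resistances}\label{sec:theory}

Throughout, $G=(V,E,w)$ is a connected undirected graph with $n\ge2$ nodes and positive weights, and $1<p<\infty$. We write $\mathsf P(V)$ for the probability measures on $V$ and $\En(u)=\sum_{\{i,j\}\in E}w_{ij}|u_i-u_j|^p$. Distance always refers to $R$. Multiplying all weights by a constant rescales $R$, so we may choose the unit of distance freely. Constants depend only on $p$ and on the parameters named in the statement.

For nodes $s,o$, let $g_s^o$ be the minimizer for $\cp(\delta_s,\delta_o)$, shifted and scaled so that $g_s^o(o)=0$ and $g_s^o(s)=R(s,o)$. This is the potential of a unit current from $s$ to $o$. We set $g_o^o=0$. The results of this section are proved in Appendix~\ref{app:theory}.

\subsection{Relating $p$-resistances to trees}\label{sec:trees}

A \emph{dominating tree} is a tree $T$ with nonnegative edge lengths whose vertex set contains $V$ and whose path distance satisfies $d_T\ge R$ on $V\times V$.

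\begin{theorem}[$p$-resistances via random trees]\label{thm:main}
For every $1<p<\infty$ and $0<\eps<1$ there is $c=c(p,\eps)>0$ with the following property. Every connected weighted graph has a random dominating tree $T$ with at most $2n$ vertices such that
\[
\mathbb P\big(d_T(s,t)\le(1+\eps)R(s,t)\big)\ge c\qquad\text{for all }s,t\in V.
\]
\end{theorem}

\begin{corollary}[Tree cover]\label{cor:cover}
There are dominating trees $T_1,\dots,T_k$, with $k\le\lceil 2c^{-1}\ln n\rceil$ and at most $2n$ vertices each, such that
\[
R(s,t)\le\min_i d_{T_i}(s,t)\le(1+\eps)R(s,t)\qquad\text{for all }s,t\in V.
\]
\end{corollary}

\begin{corollary}\label{cor:data}
For fixed $1<p<\infty$ and $0<\eps<1$, the following exist.
\begin{enumerate}
\item[(i)] A graph with $O(n\log n)$ edges whose shortest-path distance approximates $R$ on $V$ within $1+\eps$.
\item[(ii)] A list of $O(\log^2n)$ identifiers and real numbers for each node, such that the lists of $s$ and $t$ determine $R(s,t)$ within $1+\eps$.
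\item[(iii)] A procedure which, given these lists and a nonempty set $S$ of labeled nodes, takes $O(|S|\log^2n)$ time and then returns a $(1+\eps)$-approximate nearest node of $S$ to any query node in $O(\log^2n)$ time.
\end{enumerate}
\end{corollary}

The restriction to finite $p$ is necessary.

\begin{proposition}\label{prop:lower}
If $m\ge2$ is an integer with $m<(2/(1+\eps))^{p-1}$, then any constant valid in Theorem~\ref{thm:main} satisfies $c(p,\eps)\le2m^{-1/2}$. For shortest-path metrics, a cover with stretch $1+\eps<2$ can require $\Omega(\sqrt n)$ trees.
\end{proposition}

\subsection{Overlap of currents at a root}\label{sec:overlap}

Fix a root $o$. The \emph{overlap} of $s$ and $t$ at $o$ is twice their Gromov product,
\[
(s|t)_o=R(s,o)+R(t,o)-R(s,t)\ge0.
\]
It is the error made on the pair $s,t$ by the star centered at $o$. For $p=2$ it equals $2g_s^o(t)$. For general $p$, each of these two quantities is still small when the other is.

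\begin{lemma}[Approximate series law]\label{lem:series}
For every $\eta>0$ there is $\delta>0$ such that the following hold.
\begin{enumerate}
\item[(i)] If $R(t,o)\le1$ and $g_s^o(t)\le\delta$, then $(s|t)_o\le\eta$.
\item[(ii)] If $s,t$ are within distance $1$ of $o$ and $(s|t)_o\le\delta$, then $g_s^o(t)\le\eta$.
\item[(iii)] If $s,t,x$ are within distance $1$ of $o$ and $(s|t)_o,(t|x)_o\ge\eta$, then $(s|x)_o\ge\delta$.
\end{enumerate}
\end{lemma}

Part (i) places no bound on $R(s,o)$. The next lemma says that a function pays separately for separating pairs whose currents do not overlap with one another. Its constants do not depend on $\tau$ or on the number of pairs.

\begin{lemma}[Packing]\label{lem:packing}
For every $0<\beta\le1$ there are $\delta,B>0$ with the following property. Let $s_i,t_i$, $1\le i\le m$, be nodes within distance $1$ of $o$ such that
\[
g_{s_i}^o(t_i)\ge\beta,\qquad g_{s_i}^o(s_j)\le\delta\quad(i\ne j).
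\]
If $|u(s_i)-u(t_i)|\ge\tau>0$ for all $i$, then $m\le B\tau^{-p}\En(u)$.
\end{lemma}

\subsection{Rigid measures as new nodes}\label{sec:hubs}

\begin{definition}
A measure $\omega\in\mathsf P(V)$ is \emph{$\kappa$-rigid} if $\cp(\mu,\nu)\ge1/\kappa$ whenever $\omega=\frac12(\mu+\nu)$ with distinct $\mu,\nu\in\mathsf P(V)$. Given $\kappa$, the graph $G^\omega$ is obtained by adding a node $z$, called the \emph{hub}, and joining it to each $x$ in the support of $\omega$ with weight $\kappa^{-1/2}\omega(x)$. Its resistance metric is $R^\omega$. Potentials $g_x^z$ are taken in $G^\omega$.
\end{definition}

\begin{proposition}[Sampling a hub]\label{prop:hub}
For all $\xi,\delta>0$ there are $\kappa,c>0$ and an even integer $K$ with the following property. Let $\pi\in\mathsf P(V)$ be supported within distance $1/4$ of a node $o$, and let $\omega$ be the empirical measure of $K$ independent samples from $\pi$.
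\begin{enumerate}
\item[(i)] If $\omega$ is $\kappa$-rigid, then $R-\xi\le R^\omega\le R$ on $V\times V$, and $R^\omega(x,z)\le1$ whenever $R(x,o)\le1/4$.
\item[(ii)] With probability at least $c$, the measure $\omega$ is $\kappa$-rigid and
\[
\pi\{t:\ g_x^z(t)\le\delta\text{ and }g_y^z(t)\le\delta\}\ge c\qquad\text{for all }x,y\in V.
\]
\end{enumerate}
\end{proposition}

By Lemma~\ref{lem:series}(i), the hub therefore lies almost between any given node and a constant fraction of $\pi$.

\subsection{Star forests at a single scale}\label{sec:stars}

Let $\Pi$ be a finite nonnegative measure on $V\times V$, with total mass $|\Pi|$. The \emph{pairs of $\Pi$} are the elements of its support. A family of disjoint sets \emph{captures} a pair if one of the sets contains both of its ends.

\begin{proposition}\label{prop:cluster}
There are $C_0,c>0$, depending only on $p$, with the following property. If all pairs of $\Pi$ have distance at most $\rho$, then there are disjoint sets, each within distance $C_0\rho$ of some node, which capture mass at least $c|\Pi|$.
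\end{proposition}

A \emph{star forest} for $\Pi$ is a family of disjoint sets of endpoints of pairs of $\Pi$, with a leg length $\lambda(x)\ge0$ for each of their members, such that $R(x,y)\le\lambda(x)+\lambda(y)$ within each set. It \emph{serves} a pair $(s,t)$ with error $\eta$ if it captures the pair and $\lambda(s)+\lambda(t)\le R(s,t)+\eta$.

\begin{proposition}\label{prop:stars}
There is $C_1=C_1(p)$ such that for every $\eta>0$ there is $c>0$ with the following property. If all pairs of $\Pi$ have distance at most $\rho$, then some star forest with legs at most $C_1\rho$ serves mass at least $c|\Pi|$ with error $\eta\rho$.
\end{proposition}

\begin{remark}
The proof moves the root toward the pairs. Pairs with small overlap are served by the star at the current root. The other pairs are grouped using Lemma~\ref{lem:packing}, and each group receives a hub as its new root. Each move retains a constant fraction of the mass and lowers $R(s,o)+R(t,o)$ by a fixed amount. The process therefore ends after a bounded number of moves.
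\end{remark}

\section{Algorithms for general $p\in(1,\infty)$}\label{sec:alg}

A \emph{solve} returns the exact value and a minimizer of one instance of \eqref{eq:cp}. We count solves and arithmetic operations, and do not track rounding errors.

Fix a root $o$. If a hub $z$ lies almost between $t$ and $s$, and also between $t$ and $o$, then
\[
R(s,t)\approx R^\omega(s,z)-R^\omega(o,z)+R(t,o).
\]
The first two terms do not depend on $t$, so one hub answers many pairs. To sort the pairs by scale, we use the quantity
\[
\widetilde R(s,t)=g_s^o(s)-g_s^o(t)+g_t^o(t)-g_t^o(s).
\]
In Appendix~\ref{app:alg} we check that $\widetilde R/2\le R\le C_2\widetilde R$ for some $C_2=C_2(p)$. Set $\xi=\eps/(32C_2)$. Take $\delta$ from Lemma~\ref{lem:series} with $\eta=\xi$, and take $\kappa,K$ from Proposition~\ref{prop:hub}.

\begin{algorithm}[H]
\caption{All-pairs $p$-resistances}\label{alg:all}
\begin{algorithmic}[1]
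\STATE Compute $g_x^o$ for every $x\in V$
\FOR{each $s\in V$ and each nonempty set $S=\{t:2^{j-1}<\widetilde R(s,t)\le2^j\}$, $j\in\mathbb Z$}
\STATE Use $4C_22^j$ as the unit of distance within this iteration
\WHILE{$S\ne\varnothing$}
\STATE Let $\omega$ be the empirical measure of $K$ independent uniform samples from $S$
\STATE Test $\kappa$-rigidity by computing $\cp$ for every bisection of the sample list
\IF{$\omega$ is $\kappa$-rigid}
\STATE Compute $g_s^z$ and $g_o^z$ in $G^\omega$
\STATE For each $t\in S$ with $g_s^z(t),g_o^z(t)\le\delta$, set $\widehat R(s,t)=g_s^z(s)-g_o^z(o)+g_t^o(t)$ and remove $t$ from $S$
\ENDIF
\ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Let $1<p<\infty$, $0<\eps<1$ and $U=\max w_{ij}/\min w_{ij}$. The output of Algorithm~\ref{alg:all} always satisfies
\[
|\widehat R(s,t)-R(s,t)|\le\eps R(s,t)\qquad\text{for all }s\ne t.
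\]
In expectation it makes $O_{p,\eps}(n\log n\log(nU))$ solves, each on $G$ with at most one node and $K$ edges added, and $O_{p,\eps}(n^2\log n\log(nU))$ further operations.
\end{theorem}

\section{Conclusion}

For each fixed $1<p<\infty$, the $p$-resistances of an arbitrary weighted graph are approximated to any fixed accuracy by logarithmically many trees. Conductances between measures identify the branch points of these trees, and they also reduce the all-pairs problem to a near-linear number of solves when the weights are polynomially bounded. Our constants involve iterated exponentials of $1/\eps$, so the results are not practical as they stand. We leave the following questions open:
\begin{itemize}
\item whether the number of trees can be made independent of $n$;
\item whether $1/c(p,\eps)$ can be made polynomial in $1/\eps$;
\item whether the trees can be built in near-linear time;
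\item whether short lists at the nodes can also determine $\cp(\mu,\nu)$ within $1+\eps$ for measures with several atoms.
\end{itemize}

\appendix

\section{Proofs from Section~\ref{sec:theory}}\label{app:theory}

\subsection{Background on potentials}

To have an exact chain rule we use the standard cable system, in which each edge is an interval of length $w_{ij}^{1-q}$. All functions below are Lipschitz on this space. We write
\[
\En(f)=\int|f'|^p,\qquad\|f\|=\En(f)^{1/p},\qquad\langle g,f\rangle=\int|g'|^{p-2}g'f',\qquad[f]_a^b=\min\{\max\{f,a\},b\}.
\]
For given values at the nodes, linear interpolation minimizes this energy and recovers the graph energy. Thus
\[
\|\mu-\nu\|_*:=\max_{\|f\|\le1}\big(\mu(f)-\nu(f)\big)=1/\cp(\mu,\nu),
\]
and in particular $|f(s)-f(t)|\le R(s,t)^{1/q}\|f\|$.

For a nonempty set $Y\subseteq V$, define
\begin{equation}\label{eq:var}
R(s,Y)=\max\big\{qf(s)-(q-1)\En(f):\ f|_Y=0\big\},
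\end{equation}
and let $g_s^Y$ be the unique maximizer. Optimizing over multiples of $f$ shows that $R(s,\{o\})=R(s,o)$ and $g_s^{\{o\}}=g_s^o$. We use four elementary facts.

\medskip\noindent\textbf{(P1)} The function $g=g_s^Y$ satisfies $\langle g,f\rangle=f(s)$ whenever $f|_Y=0$, and $0\le g\le g(s)=\En(g)=R(s,Y)$. Testing with $f=[g]_a^b-a$ gives
\[
\En([g]_a^b)=b-a\qquad\text{for }0\le a\le b\le R(s,Y).
\]
For arbitrary $a\le b$, this energy is at most $b-a$.

\medskip\noindent\textbf{(P2)} For all nodes $x,y$ we have $|g(x)-g(y)|\le R(x,y)$. To see this, truncate $g$ between $g(y)$ and $g(x)$ and use (P1) and \eqref{eq:var}. Taking $g=g_s^t$ also proves the triangle inequality for $R$.

\medskip\noindent\textbf{(P3)} Suppose that $H\ge h$ on $Y$ and that $\langle H,f\rangle\ge\langle h,f\rangle$ for every $f\ge0$ vanishing on $Y$. Then $H\ge h$ everywhere, as one sees by testing with $(h-H)_+$.

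\medskip\noindent\textbf{(P4)} If $f(o)=0$, its \emph{deficit} is $\df_s(f)=R(s,o)-qf(s)+(q-1)\En(f)$. If $s,t$ are within distance $1$ of $o$ and $f(o)=f(t)=0$, then
\[
\df_s(f)\ge c_p\,g_s^o(t)^{\max(2,p)}.
\]
To prove this, we use the standard two-sided estimate
\begin{equation}\label{eq:taylor}
|a+b|^p-|a|^p-p|a|^{p-2}ab\ \asymp_p\ (|a|+|b|)^{p-2}b^2.
\end{equation}
By (P1), the deficit is $q-1$ times the integral of the left side, with $a=(g_s^o)'$ and $b=(f-g_s^o)'$. Put $d=\|f-g_s^o\|$. The deficit is then at least a constant times $d^p$ if $p\ge2$. If $p<2$, H\"older's inequality and $\|g_s^o\|\le1$ bound it below by a constant times $d^2(1+d)^{p-2}$. Finally, $d\ge g_s^o(t)$ because $R(t,o)\le1$, and $g_s^o(t)\le1$.

\subsection{Proofs of the overlap results}

\begin{lemma}[Logarithmic cutoff]\label{lem:cutoff}
For every $\xi>0$, the following holds for all sufficiently small $\delta\in(0,\xi)$. Let $f=g_s^Y$ with $R(s,Y)\le1$. Let $H\ge0$ satisfy $H(s)\le\delta$ and
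\[
\langle H,\varphi\rangle\ge-\delta^{p-1}\varphi(s)\qquad\text{for all }\varphi\ge0\text{ vanishing on }Y.
\]
Then there is $\tilde f$ with $0\le\tilde f\le f$, $\tilde f(s)=f(s)$ and $\En(\tilde f)\le\En(f)+\xi$ which vanishes on $\{H\ge\xi\}$.
\end{lemma}

\begin{proof}
Let $X^p=\int f^p|H'|^p(H+\delta)^{-p}$, and take $\varphi=f^p(H+\delta)^{1-p}$. Since $f(s)\le1$ and $\|f\|\le1$, H\"older's inequality gives
\[
-1\le\langle H,\varphi\rangle\le pX^{p-1}-(p-1)X^p.
\]
Hence $X$ is bounded in terms of $p$. Put
\[
\ell=\log\frac{\xi+\delta}{2\delta},\qquad \psi=\Big[\frac1\ell\log\frac{\xi+\delta}{H+\delta}\Big]_0^1,\qquad\tilde f=f\psi.
\]
Then $\psi=1$ on $\{H\le\delta\}$ and $\psi=0$ on $\{H\ge\xi\}$. The product rule gives $\|\tilde f\|\le\|f\|+X/\ell$, and $\ell\to\infty$ as $\delta\to0$.
\end{proof}

In the next two proofs we write $g_s=g_s^o$.

\begin{proof}[Proof of Lemma~\ref{lem:series}]
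(i) Let $\xi=\eta/(q+2)$ and take $\delta$ from Lemma~\ref{lem:cutoff}. If $R(s,o)<\xi$, then $(s|t)_o\le2R(s,o)\le\eta$. Otherwise, apply Lemma~\ref{lem:cutoff} at the node $t$, with $f=g_t$ and $H=g_s$, and put $F=(g_s-\xi)_+-\tilde f$. The two terms are nonzero on disjoint sets. Therefore
\[
F(s)-F(t)=R(s,o)+R(t,o)-\xi,\qquad\En(F)\le R(s,o)+R(t,o).
\]
By \eqref{eq:var}, $R(s,t)\ge R(s,o)+R(t,o)-q\xi$.

(ii) Let $b=g_s^t(o)$, so that $0\le b\le R(t,o)$ by (P2). The function $f=(g_s^t-b)_+$ vanishes at $o$ and $t$, and $f(s)=\En(f)=R(s,t)-b$. Hence $\df_s(f)\le(s|t)_o$, and (P4) gives the claim.

(iii) By (i), both $g_s(t)$ and $g_t(x)$ are at least some $\delta_1(\eta)>0$. By (P3) with $Y=\{o,t\}$, we have $g_s\ge g_s(t)g_t/R(t,o)$. Thus $g_s(x)\ge\delta_1^2$, and (ii) bounds $(s|x)_o$ below.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:packing}]
Define $\xi$ by $3q\xi=c_p\beta^{\max(2,p)}$, with $c_p$ as in (P4). Take $\delta<\min(\xi,\beta)$ from Lemma~\ref{lem:cutoff}. Since $g_{s_i}(s_i)\ge\beta>\delta$, the nodes $s_i$ are distinct and differ from $o$. We first construct nearly optimal potentials on disjoint sets for a constant fraction of these nodes.

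Let $Y_i=\{o\}\cup\{s_j:j\ne i\}$, $h_i=g_{s_i}^{Y_i}$ and $r_i=R(s_i,Y_i)$. The test function $(g_{s_i}-\delta)_+$ shows that
\[
R(s_i,o)-\delta\le r_i\le1.
\]
For $A\subseteq\{1,\dots,m\}$, let $H_A$ maximize $q\sum_{i\in A}f(s_i)-(q-1)\En(f)$ among functions vanishing at $o$ and at all $s_j$ with $j\notin A$. Then $H_A\ge0$, and whenever $\varphi(o)=0$,
\[
\langle H_A,\varphi\rangle=\sum_{i\in A}\varphi(s_i)-\sum_{j\notin A}I_j(A)\varphi(s_j),
\]
where $I_j(A)$ is the current absorbed at $s_j$. The currents absorbed at these nodes and at $o$ are nonnegative, because $H_A$ attains its minimum there. They sum to $|A|$, so $\sum_{j\notin A}I_j(A)\le|A|$. By (P3) with $Y=Y_i$, we also have $H_A\ge h_i$ for $i\in A$.

Include each index in $A$ independently with probability $\alpha=\delta^{p-1}/4$. The event $j\in A$ is independent of $A\setminus\{j\}$, so
\[
\sum_j\mathbb E\,I_j(A\setminus\{j\})=\frac1{1-\alpha}\,\mathbb E\sum_{j\notin A}I_j(A)\le\frac{\alpha m}{1-\alpha}.
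\]
Call $j$ \emph{good} if $j\in A$ and $I_j(A\setminus\{j\})\le\delta^{p-1}$. By Markov's inequality, the expected number of good indices is at least $\alpha m/2$. Fix a set $A$ with at least this many.

For good $j$, apply Lemma~\ref{lem:cutoff} with $f=h_j$ and $H=H_{A\setminus\{j\}}$, and put $f_j=(\tilde f-\xi)_+$. Where $f_j>0$, we have
\[
h_j>\xi>H_{A\setminus\{j\}}\ge h_i\qquad\text{for all }i\in A\setminus\{j\}.
\]
The sets $\{f_j>0\}$ are therefore disjoint. Moreover, $f_j(s_j)\ge r_j-\xi$ and $\En(f_j)\le r_j+\xi$, so
\[
\df_{s_j}(f_j)\le\delta+(2q-1)\xi\le2q\xi.
\]

Now truncate an affine function of $u$ to obtain $v_j$ with $0\le v_j\le1$, $v_j(s_j)=1$, $v_j(t_j)=0$ and $|v_j'|\le|u'|/\tau$. The function $\min(f_j,v_j)$ agrees with $f_j$ at $s_j$. It vanishes at $t_j$ and outside $\{f_j>0\}$. By (P4),
\[
3q\xi\le\df_{s_j}\big(\min(f_j,v_j)\big)\le2q\xi+(q-1)\tau^{-p}\int_{\{f_j>0\}}|u'|^p.
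\]
Summing over the good indices gives $\En(u)\ge\xi\tau^p\alpha m/2$.
\end{proof}

\subsection{Proof of the hub construction}

\begin{proof}[Proof of Proposition~\ref{prop:hub}]
If $\omega=\frac12(\mu+\nu)$, then $\mu(f)-\nu(f)\le2\omega(|f-b|)$ for every $b\in\mathbb R$. Equality holds when $b$ is a median of $f$ and $\mu,\nu$ are the normalized upper and lower halves of $\omega$. Thus $\omega$ is $\kappa$-rigid if and only if
\begin{equation}\label{eq:rigid}
\min_b\omega(|f-b|)\le\tfrac\kappa2\|f\|\qquad\text{for all }f.
\end{equation}
For a function $f$ on $G^\omega$, the new edges alone give
\begin{equation}\label{eq:star}
\omega(|f-f(z)|)\le\kappa^{1/(2p)}\|f\|.
\end{equation}
We will take $\kappa$ small in terms of $\xi$, $\delta$ and $p$.

(i) Adding edges cannot increase resistances, so $R^\omega\le R$. For the other inequality, let $g=g_x^y$ in $G$. By (P2), its values on the support of $\omega$ lie in an interval of length at most $1$. By (P1), its truncation to this interval has energy at most $1$. For a median $b$, \eqref{eq:rigid} therefore gives
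\[
\omega(|g-b|^p)\le\omega(|g-b|)\le\kappa.
\]
Extending $g$ by $g(z)=b$ adds at most $\kappa^{1/2}$ to its energy. Hence $R^\omega(x,y)\ge R(x,y)-q\kappa^{1/2}$, which suffices for small $\kappa$.

If $R(x,o)\le1/4$, then $x$ is within distance $1/2$ of every node in the support of $\omega$. By \eqref{eq:star}, $R^\omega(x,z)^{1/q}\le2^{-1/q}+\kappa^{1/(2p)}\le1$ for small $\kappa$.

(ii) We first find a $(\kappa/2)$-rigid measure $\omega_0$ with $\pi\ge c_0\omega_0$, where $c_0=c_0(p,\kappa)>0$. The norm $\|\cdot\|_*$ is a quotient of the $L^q$ norm. It is therefore uniformly convex, with a modulus depending only on $p$ \cite{clarkson}.

Start from $\omega_0=\pi$. If $\omega_0$ is not $(\kappa/2)$-rigid, write $\omega_0=\frac12(\mu+\nu)$ with $\|\mu-\nu\|_*>\kappa/2$. Both $\mu-\delta_o$ and $\nu-\delta_o$ have norm at most $1$. By uniform convexity, the larger of these two norms exceeds $\|\omega_0-\delta_o\|_*$ by a positive amount depending only on $p$ and $\kappa$. Replace $\omega_0$ by the corresponding measure, which is at most $2\omega_0$. This can happen only boundedly many times, which proves the claim.

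Write $\pi$ as a mixture with weight $c_0$ on $\omega_0$. With probability $c_0^K$, all samples come from this component. Condition on that event. Each functional $\delta_x-\delta_o$ in the sample is represented by an element of the unit ball of $L^q$. Since $L^q$ has type $\min(q,2)$, we have
\[
\mathbb E\|\omega-\omega_0\|_*\le C(p)\,K^{-\min(1/2,\,1/p)};
\]
see \cite[Chapter~9]{lt}. For large $K$, it follows that $\|\omega-\omega_0\|_*\le\kappa/4$ with conditional probability at least $1/2$.

Suppose that this bound holds. Applying it to $|f-b|$ and using \eqref{eq:rigid} for $\omega_0$ shows that $\omega$ is $\kappa$-rigid. For any $x\in V$, the function $f=\min(g_x^z,\delta)$ vanishes at $z$ and has energy at most $\delta$. By \eqref{eq:star},
\[
\omega_0(f)\le\big(\kappa^{1/(2p)}+\kappa/4\big)\delta^{1/p}\le\delta/4
\]
for small $\kappa$. Thus $\omega_0\{g_x^z>\delta\}\le1/4$. The set in the statement consequently has $\omega_0$-measure at least $1/2$, and $\pi$-measure at least $c_0/2$.
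\end{proof}

\subsection{Proofs of the clustering results}

\begin{lemma}[Region growing]\label{lem:grow}
Let the pairs of $\Pi$ carry a symmetric and reflexive relation, called \emph{nearness}. Suppose that the following hold for some $B>0$.
\begin{enumerate}
\item[(a)] If no two of the pairs $(s_1,t_1),\dots,(s_m,t_m)$ are near, and $|u(s_i)-u(t_i)|\ge\tau>0$ for all $i$, then $m\le B\tau^{-p}\En(u)$.
\item[(b)] For each pair $e$ there is a function $u_e$ with $0\le u_e\le1$ and $\En(u_e)\le B$ which equals $1$ at both ends of every pair near $e$.
\end{enumerate}
Then there are disjoint sets of endpoints, each contained in some $\{u_e>0\}$, which capture mass at least $|\Pi|/L$, where $L=2^p+4^pB^2$.
\end{lemma}

\begin{proof}
Choose a pair $e$ which maximizes the mass $M>0$ of the pairs near it, and let $u=u_e$. Among the pairs across which $u$ changes by at least $\tau$, take a maximal family in which no two are near. By (a), it has at most $B^2\tau^{-p}$ members. Every pair across which $u$ changes by at least $\tau$ is near one of them, so these pairs have mass at most $B^2\tau^{-p}M$.

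Let $a(\theta)$ be the mass of the pairs with both ends in $\{u\ge\theta\}$, and $b(\theta)$ the mass of those with at least one end there. Then
\[
a(1)\ge M,\qquad b(\theta)\le a(\theta-\tau)+B^2\tau^{-p}M.
\]
Set $\theta_0=1$ and $\theta_{k+1}=\theta_k-2^{-k-2}$, so that $\theta_k>1/2$. Suppose that $b(\theta_k)>La(\theta_k)$ for every $k$. Then $a(\theta_k)\ge2^{pk}M$ by induction, since
\[
a(\theta_{k+1})\ge L2^{pk}M-4^pB^22^{pk}M=2^{p(k+1)}M.
\]
This is impossible because $\Pi$ is finite. Hence $b(\theta_k)\le La(\theta_k)$ for some $k$.

Take the endpoints in $\{u\ge\theta_k\}$ as the first set, and delete all pairs meeting it. The set captures at least a fraction $1/L$ of the deleted mass. Both hypotheses hold for the remaining pairs, so we can repeat until none remain.
\end{proof}

\begin{lemma}\label{lem:level}
There is $C_2=C_2(p)\ge1$ such that, for all nodes $x,y,o$,
\[
R(x,y)\le C_2(D_1+D_2),\qquad D_1=R(x,o)-g_x^o(y),\quad D_2=\big(R(y,o)-R(x,o)\big)_+.
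\]
\end{lemma}

\begin{proof}
Write $g=g_x^o$, $a=R(x,o)$ and $\ell=\min\{a,R(x,y)\}$, and put
\[
\psi=\min\big\{g_y^x,\ (g-a+\ell)_+\big\}.
\]
Then $\psi(x)=\psi(o)=0$ and $\psi(y)\ge\ell-D_1$. Since $\psi\le\ell$, (P1) gives $\En(\psi)\le2\ell$. The function $\psi$ vanishes outside $\{g>a-\ell\}$, and $g$ has energy $\ell$ on this set. Also $\langle g,\psi\rangle=\psi(x)=0$. By \eqref{eq:taylor},
\[
\En(g+\lambda\psi)\le a+C(p)\lambda^{\min(2,p)}\ell\qquad(0\le\lambda\le1).
\]
Fix $\lambda=\lambda(p)\in(0,1]$ so that the last term is at most $\lambda\ell$. Then \eqref{eq:var} gives
\[
R(y,o)\ge q\big(a-D_1+\lambda(\ell-D_1)\big)-(q-1)(a+\lambda\ell)\ge a-2qD_1+\lambda\ell.
\]
Thus $\lambda\ell\le2qD_1+D_2$. The triangle inequality gives $R(x,y)\le2a+D_2$, and hence $R(x,y)\le2\ell+D_2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cluster}]
Normalize $\rho=1$ and fix a root $o$. For integers $k\ge0$, let $V_k=\{x:k\le R(x,o)<k+2\}$. Each pair has both ends in some $V_k$. The sets with $k$ of a given parity are disjoint, and one parity captures half of the mass. It therefore suffices to treat the pairs inside one $V_k$.

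Choose $D$ with $2^pD^{1-p}\le1/2$. If $k<D$, we use $V_k$ itself. Otherwise, put $D'=C_2(D+2)$, and call $(s,t)$ and $(s',t')$ near if $R(s,s')\le D'$. We check the hypotheses of Lemma~\ref{lem:grow}.

For (a), Lemma~\ref{lem:level} gives $g_{s_i}^o(s_j)<R(s_i,o)-D$ for $i\ne j$. The function $(g_{s_i}^o-R(s_i,o)+D)_+/D$ therefore equals $1$ at $s_i$ and vanishes at $o$ and at the other $s_j$. Its energy is $D^{1-p}$. Let $h_i$ minimize the energy with these prescribed values. By (P3), $h_i\le1-h_j$ for $i\ne j$. Hence the functions $\chi_i=(2h_i-1)_+$ are positive on disjoint sets, and $\En(\chi_i)\le1/2$.

Take $v_i$ with $0\le v_i\le1$, $v_i(s_i)=1$, $v_i(t_i)=0$ and $|v_i'|\le|u'|/\tau$. Since $R(s_i,t_i)\le1$,
\[
1\le\En\big(\min(\chi_i,v_i)\big)\le\tfrac12+\tau^{-p}\int_{\{\chi_i>0\}}|u'|^p.
\]
Summing over $i$ proves (a) with $B=2$.

For (b), given $e=(s,t)$, put $u_e=[g_s^o-R(s,o)+D'+2]_0^1$. Its energy is at most $1$. By (P2), it equals $1$ at both ends of every pair near $e$. By Lemma~\ref{lem:level}, every node of $V_k$ at which $u_e>0$ is within distance $C_2(D'+4)$ of $s$. Lemma~\ref{lem:grow} now gives the required sets.
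\end{proof}

\subsection{Proofs of the tree results}

\begin{proof}[Proof of Proposition~\ref{prop:stars}]
We prove the following rooted statement for $0<\eta\le1$.
\begin{quote}
If all pairs of $\Pi$ satisfy $R(s,o)+R(t,o)\le1/4$, then a star forest with legs at most $1$ serves a fraction $c(p,\eta)>0$ of the mass with error $2\eta$.
\end{quote}
The proposition follows by applying this to each set from Proposition~\ref{prop:cluster}, with $8C_0\rho$ as the unit of distance and with $\eta$ decreased by a constant factor.

\medskip\noindent\textbf{Step 1: grouping the pairs with large overlap.}
Suppose that all pairs satisfy $(s|t)_o>\eta$. By Lemma~\ref{lem:series}(i), they satisfy $g_s^o(t)\ge\beta$ for some $\beta=\beta(\eta)\in(0,1]$. Let $\delta_0$ be the threshold of Lemma~\ref{lem:packing} for this $\beta$. By Lemma~\ref{lem:series}(ii), choose $\delta_1\in(0,\eta]$ such that $(s|s')_o<\delta_1$ implies $g_s^o(s')\le\delta_0$.

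Call $(s,t)$ and $(s',t')$ near if $(s|s')_o\ge\delta_1$. This relation is symmetric. It is reflexive because $(s|s)_o\ge(s|t)_o$. Hypothesis (a) of Lemma~\ref{lem:grow} is Lemma~\ref{lem:packing}.

For near pairs, Lemma~\ref{lem:series}(iii) also bounds $(s|t')_o$ below. By part (i), there is then $\gamma=\gamma(\eta)>0$ with $g_s^o(s'),g_s^o(t')\ge2\gamma$. Hence (b) holds with $u_{(s,t)}=[g_s^o/\gamma-1]_0^1$, which has energy at most $\gamma^{1-p}$. We obtain disjoint sets which capture a constant fraction of the mass, and each such set $X$ satisfies
\begin{equation}\label{eq:group}
g_{s_0}^o>\gamma\ \text{ on }X,\qquad\text{for some node }s_0.
\end{equation}

\medskip\noindent\textbf{Step 2: choosing the constants.}
By Lemma~\ref{lem:series}(iii), choose $\sigma>0$ so that, for three nodes within distance $1$ of a root, two overlaps of at least $\min(\eta/2,\gamma)$ force the third to be at least $2\sigma$. Put
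\[
J=\lceil1/(4\sigma)\rceil,\qquad\xi=\min\{\eta/(4J),\gamma,\sigma\}.
\]
Take $\delta$ from Lemma~\ref{lem:series}(i) for the error $\xi$. All these constants depend only on $p$ and $\eta$.

\medskip\noindent\textbf{Step 3: moving the root.}
Fix a set $X$ from Step~1. Let $\pi$ be the distribution of the first endpoint of the pairs that it captures. Proposition~\ref{prop:hub} gives a graph $G^\omega$ with hub $z$ such that a constant fraction of these pairs, by mass, satisfy $g_o^z(s)\le\delta$. Fix such a pair $(s,t)$. In the rest of this step, overlaps are taken in $G^\omega$.

By Proposition~\ref{prop:hub}(i), the nodes $o,s,t$ are within distance $1$ of $z$. Lemma~\ref{lem:series}(i) gives $(o|s)_z\le\xi$. By \eqref{eq:group}, the function $\min(g_{s_0}^o,\gamma)$ on $G$ extends to $G^\omega$ with value $\gamma$ at $z$ and no additional energy. Hence $R^\omega(o,z)\ge\gamma$, and so
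\[
(s|z)_o=2R^\omega(o,z)-(o|s)_z\ge\gamma.
\]
Proposition~\ref{prop:hub}(i) also gives $(s|t)_o\ge\eta-2\xi\ge\eta/2$. By the choice of $\sigma$, we have $(t|z)_o\ge2\sigma$. Therefore
\begin{equation}\label{eq:progress}
\begin{aligned}
R^\omega(s,z)+R^\omega(t,z)&=R^\omega(s,o)+R^\omega(t,o)+(o|s)_z-(t|z)_o\\
&\le R(s,o)+R(t,o)-\sigma.
\end{aligned}
\end{equation}

\medskip\noindent\textbf{Step 4: induction.}
We claim that there is $c_1=c_1(p,\eta)\in(0,1/2]$ such that the following holds on every graph, for $0\le j\le J$. If all pairs satisfy $R(s,o)+R(t,o)\le\min(j\sigma,1/4)$, then a star forest with legs at most $1/4+j\xi$ serves mass at least $c_1^j|\Pi|$ with error $\eta+2j\xi$.

For $j=0$ all endpoints equal $o$, and the claim is trivial. Let $j\ge1$. If at least half of the mass has $(s|t)_o\le\eta$, use one set containing all endpoints, with $\lambda(x)=R(x,o)$.

Otherwise, apply Steps~1 and 3 to the pairs with $(s|t)_o>\eta$. They retain mass at least $c_1|\Pi|$ for a suitable $c_1$. For each set $X$, \eqref{eq:progress} allows us to apply the case $j-1$ to its retained pairs, in its own graph $G^\omega$ and with root $z$. Lengthen every resulting leg by $\xi$. Since $R-\xi\le R^\omega\le R$, this gives a star forest in $G$ and increases the error by at most $2\xi$. The forests for different $X$ lie in disjoint sets, so their union proves the claim.

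The case $j=J$ is the rooted statement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each tree determines a subset of the pairs on which it has stretch at most $1+\eps$, and there are finitely many such subsets. By the minimax theorem, it suffices to fix a probability measure $\Pi$ on pairs of distinct nodes and find one dominating tree, with at most $2n$ vertices, which has this stretch on mass at least $c$.

Choose an integer $L\ge1$ with $8C_12^{-L}\le\eps/16$. For some $j\in\{0,\dots,L-1\}$, the numbers $\rho_i=2^{j+iL}$ have the following property: the pairs whose distance lies in $\bigcup_{i\in\mathbb Z}(\rho_i/2,\rho_i]$ have mass at least $1/L$.

We process the relevant indices $i$ in increasing order, starting from isolated nodes. We maintain a forest that dominates $R$ within each component. Each component has a representative in $V$. After step $i$, all its nodes in $V$ are within forest distance $r_i=8C_1\rho_i$ of the representative. Note that $r_{i-1}\le\eps\rho_i/16$.

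At step $i$, take the pairs $(s,t)$ with distance in $(\rho_i/2,\rho_i]$, and replace their ends by the representatives $s',t'$. Then
\[
R(s',t')\le R(s,t)+2r_{i-1}\le2\rho_i.
\]
Apply Proposition~\ref{prop:stars} to the resulting measure, with $\rho=2\rho_i$ and $\eta=\eps/8$. For each set of the star forest with at least two members, add a new vertex and join it to each member $x$ by an edge of length $\lambda(x)$. Choose one member as the new representative.

The sets are disjoint and consist of representatives, so the result is a forest. The new radius is at most $r_{i-1}+4C_1\rho_i\le r_i$. A path between nodes of $V$ consists of passages from a node $x$ through an added vertex to a node $y$, and each passage has length at least $R(x,y)$. The triangle inequality therefore preserves domination. If $(s',t')$ is served, the forest distance between $s$ and $t$ is at most
\[
R(s,t)+4r_{i-1}+\eps\rho_i/4\le R(s,t)+\eps\rho_i/2\le(1+\eps)R(s,t).
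\]
Later steps do not change this distance.

Finally, connect the remaining representatives by a tree whose edge lengths are their distances in $R$. Every added vertex merged at least two components, so there are fewer than $2n$ vertices. At each selected scale a constant fraction of the mass was served, which proves the theorem.
\end{proof}

\begin{proof}[Proofs of Corollaries~\ref{cor:cover} and \ref{cor:data}]
Take $\lceil2c^{-1}\ln n\rceil$ independent trees. A given pair has stretch greater than $1+\eps$ in all of them with probability at most $n^{-2}$. A union bound proves Corollary~\ref{cor:cover}.

Gluing these trees along $V$ proves (i), since each path in the union splits into tree paths between nodes of $V$. For (ii), decompose each tree recursively at centroids. Let every node list its $O(\log n)$ ancestor centroids in each tree, with its tree distances to them. A tree path always passes through a centroid listed by both of its ends. Hence the least sum of distances over common list entries equals $\min_id_{T_i}(s,t)$. For (iii), store at each centroid the nearest node of $S$ that lists it. A query then scans its own list.
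\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Consider the unweighted complete bipartite graph $K_{m,m}$. Nodes on opposite sides have distance at most $1$. For two nodes on the same side, the function with values $1$ and $0$ at those nodes and $1/2$ elsewhere is $p$-harmonic at all other nodes. Its energy is $m2^{1-p}$, so their distance is $2m^{-1/(p-1)}>1+\eps$.

Let $a,a'$ lie on one side and $b,b'$ on the other. Every tree satisfies the four-point inequality
\[
d_T(a,a')+d_T(b,b')\le\max\{d_T(a,b)+d_T(a',b'),\ d_T(a,b')+d_T(a',b)\}.
\]
In a dominating tree, the edges of $K_{m,m}$ with stretch at most $1+\eps$ therefore contain no four-cycle. By the K\H{o}v\'ari--S\'os--Tur\'an bound, they number at most $2m^{3/2}$ out of $m^2$. Averaging over the edges gives $c\le2m^{-1/2}$. For the shortest-path metric, nodes on the same side have distance $2$, so the argument applies to every $m$.
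\end{proof}

\section{Proofs from Section~\ref{sec:alg}}\label{app:alg}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
By (P2), $\widetilde R\le2R$. Also $g_t^o(s)\le R(s,o)$, so
\[
\big(R(t,o)-R(s,o)\big)_+\le g_t^o(t)-g_t^o(s).
\]
Lemma~\ref{lem:level} then gives $R\le C_2\widetilde R$. In the units chosen by the algorithm, every $t\in S$ consequently satisfies
\[
1/(16C_2)\le R(s,t)\le1/4.
\]
Thus Proposition~\ref{prop:hub} applies, with center $s$, to the uniform measure on $S$. The rigidity test is exact. Indeed, for each $f$, the upper and lower halves used to derive \eqref{eq:rigid} come from a bisection of the sample list.

Suppose that $t$ is removed. Since $R^\omega(t,z)\le1$, Lemma~\ref{lem:series}(i) shows that both $(s|t)_z$ and $(o|t)_z$ lie in $[0,\xi]$. Subtracting them gives
\[
\big|R^\omega(s,t)-R^\omega(o,t)-R^\omega(s,z)+R^\omega(o,z)\big|\le\xi.
\]
By Proposition~\ref{prop:hub}(i), replacing $R^\omega(s,t)-R^\omega(o,t)$ with $R(s,t)-R(o,t)$ changes the left side by at most $\xi$. Hence
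\[
|\widehat R(s,t)-R(s,t)|\le2\xi=\eps/(16C_2)\le\eps R(s,t).
\]

By Proposition~\ref{prop:hub}(ii), each round removes at least a fraction $c$ of $S$ with probability at least $c$. After $k$ rounds, the expected size of $S$ is therefore at most $n(1-c^2)^k$. The expected number of rounds is $O_{p,\eps}(\log n)$. Each round uses at most $2^K+2$ solves and $O_{p,\eps}(n)$ other operations.

Finally, all nonzero distances lie between $(n\max w_{ij})^{1-q}$ and $n(\min w_{ij})^{1-q}$. The lower bound comes from the indicator of one node, and the upper bound from a path. Each $s$ thus has $O_p(\log(nU))$ nonempty classes, which gives the stated bounds.
\end{proof}

\end{document}
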